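# The Price of Flatness Consistency: Exact Bit Exponents for Bias Correction on Quadratic Federated Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated methods such as FedScar add zero-sum corrections to the client losses so that local sharpness matches global sharpness. We determine how much communication this goal requires on $N$ convex quadratic losses in dimension $d$, at their common minimizer. Protocols may be interactive and randomized, and corrections may be arbitrary continuous functions. For $\varepsilon$ below an absolute constant, reaching normalized discrepancy $\varepsilon$ takes $\Theta(Nd^2\log(1/\varepsilon))$ bits in the worst case. Model-size messages therefore need $\Omega(d)$ rounds.

The leading constant depends on who knows the corrections. For fixed $N$ and $d$, as $\varepsilon\to0$, each halving of the discrepancy costs $(N-1)(d(d+1)/2-1)$ bits if the server knows them. It costs $\frac N2\lfloor d^2/4\rfloor$ bits if they stay on the clients and sum to zero with high probability. Both constants are exact, and their ratio tends to four as $N$ and $d$ grow. The client-side lower bound rests on a heat-flow inequality for Legendre transforms.

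## 1. Introduction

Federated Learning (FL) trains one model on data held by many clients. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) is often run locally to improve generalization (Qu et al., 2022). Under heterogeneity, each client guards against its own worst perturbation, so average local sharpness exceeds global sharpness. This gap is the **Flatness Discrepancy** (Lee & Yoon, 2024).

FedScar (Lu et al., 2026) attributes the gap to a learnable geometric bias. It estimates the bias from past updates and subtracts a centered correction from each local loss. Its Theorem 5.6 states that the discrepancy then decays geometrically to a noise floor, at a rate independent of the dimension. The argument is first order: a term $\mathcal O(\rho^2)$ appears in Eq. (88) of that paper and is dropped in Eq. (89).

How quickly could *any* correction remove this term? Already on quadratic losses, the rate must deteriorate linearly with the dimension. It also depends on where the correction is kept. A server that knows the corrections must essentially learn the local Hessians. Clients that keep their corrections need much less at high accuracy: the dominant cost is locating the top eigenspace of the global Hessian, to accuracy $\sqrt\varepsilon$.

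For the quadratic model of Section 2, our contributions are:

- We determine the **exact client-side exponent** for every fixed $N,d\ge2$, with a lower bound and a matching protocol (Theorem 5.3).
- We determine the **server-side cost** up to an absolute constant factor in $\varepsilon$ (Theorem 5.2).
- We show that both costs are $\Theta(Nd^2\log(1/\varepsilon))$ **uniformly in $N$ and $d$**, for $\varepsilon$ below an absolute constant (Theorem 5.4). This rules out a dimension-free contraction with model-size messages.

## 2. Preliminaries and Motivation

### 2.1. Quadratic Clients and Heterogeneity

Client $i$ holds a symmetric $d\times d$ matrix $A_i$ with spectral norm $\|A_i\|\le1$. For $0<H\le L$, let

$$f_i(w)=\tfrac14\,w^\top(LI+HA_i)w,\qquad f=\frac1N\sum_if_i,\qquad \bar A=\frac1N\sum_iA_i .$$

These losses are convex, $L$-smooth and minimized at $w=0$. Their Hessian dissimilarity is at most $H$. Their gradient dissimilarity is at most $H\rho$ on the ball of radius $\rho$, the only region we use. A smooth cutoff of the $A_i$ term outside that ball makes the smoothness and dissimilarity bounds global up to absolute constants, as Lu et al. assume.

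### 2.2. Corrected Flatness Discrepancy

SAM perturbs $w=0$ by $\rho x$, with $x$ on the unit sphere $\mathbb S$. A *correction* is a continuous function $c_i:\mathbb S\to\mathbb R$. Corrections preserve the global objective when $\sum_ic_i=0$, as FedScar's centered bias terms do. In units of $H\rho^2/4$, the discrepancy of the corrected losses is

$$\Delta(c)=\frac1N\sum_{i=1}^NM(A_i,c_i)-\lambda_{\max}(\bar A),\qquad M(A,c)=\max_{x\in\mathbb S}\big(x^\top Ax-c(x)\big). \tag{1}$$

Taking $c=0$ gives the usual discrepancy. Maximizing the losses over the ball leaves the global term unchanged and can only increase the local terms. Our lower bounds therefore cover that convention too.

### 2.3. From Linear to Arbitrary Corrections

Linear corrections cannot reduce (1): comparing $x$ with $-x$ gives $M(A,c)\ge\lambda_{\max}(A)$. For example, let $N=2$ and $A_1=-A_2=\mathrm{diag}(1,-1)$. FedScar started at $0$ with exact gradients never moves, and its discrepancy stays at $H\rho^2/4$. The bound in its Theorem 5.6 tends to zero on this instance, so that theorem does not hold as stated.

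We therefore allow all corrections and count bits. Throughout,

$$n=\frac{d(d+1)}2-1,\qquad m=\Big\lfloor\frac{d^2}4\Big\rfloor,\qquad \ell=\log_2\frac1\varepsilon .$$

*Table 1.* Total bits needed to reach discrepancy $\varepsilon\to0$, for fixed $N,d$.

| Corrections | Bits | Per client, for large $N,d$ |
|---|---|---|
| Linear | impossible | impossible |
| Arbitrary, known to the server | $(N-1)n\ell+O(1)$ | $\approx d^2\ell/2$ |
| Arbitrary, kept by the clients | $\frac N2m\ell+o(\ell)$ | $\approx d^2\ell/8$ |

## 3. Related Work

**Flatness Consistency in FL.** FedSMOO (Sun et al., 2023), FedGF (Lee & Yoon, 2024), FedNSAM (Liu et al., 2026) and FedVSSAM (Xiao et al., 2026) aim to align local and global flatness, and analyze particular algorithms. Sun & Tao (2026) compute the uncorrected gap to first order, with a remainder of $L\rho^2$. We study the cost of removing a gap of that remaining order. We know of no published lower bound covering all zero-sum corrections.

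**Communication Lower Bounds.** Bit lower bounds for distributed convex minimization are essentially linear in $d$ (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021). Quadratic lower bounds are known for sketching a quadratic form in all directions (Andoni et al., 2016). They also hold for deterministically estimating the generalized rank of a distributed sum, where randomization reduces the cost to $\tilde O(d)$ (Zhang et al., 2015).

Corrections act as personalized prices, and our server-side bound is in the spirit of Nisan & Segal (2006), who show that a transcript must reveal supporting prices. That principle fails for randomized client-side corrections, which the transcript need not determine.

**Tools.** Our protocol uses modular summation (Körner & Marton, 1979) and prime fingerprints (Karp & Rabin, 1987). Learning Hessians through compressed residuals appears in FedNL (Safaryan et al., 2022). Lemma 1 is a Urysohn-type symmetrization. Lemma 2 follows from the classical integrated maximum principle of Aronson and Davies (see Grigor'yan, 1994) and resembles the functional Santaló inequality. Our contribution there is the reduction of the communication problem to this inequality.

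## 4. Methodology

Both protocols output quadratic corrections $c_i(x)=x^\top C_ix$.

### 4.1. Server-Side Correction

Each client $i<N$ sends a point $\hat A_i$ of a fixed net that approximates the traceless part of $A_i$ within $\varepsilon/2$ in spectral norm. Set $C_i=\hat A_i$ for $i<N$, and $C_N=-\sum_{i<N}\hat A_i$.

### 4.2. Summation at the Cost of the Answer

Suppose the clients hold integers $z_i$ of $O(\ell)$ bits and want $z=\sum_iz_i$. They draw a public prime $p$ uniformly from the first $\lceil\ell^4\rceil$ primes and send $z_i\bmod p$. They then send the two's-complement digits of $z_i$, starting from the least significant.

After $s$ digits, everyone knows $z\bmod 2^s$ and its representative in $[-2^{s-1},2^{s-1})$. They stop when this representative agrees with $z$ modulo $p$. Large inputs with a small sum are thus cheap to add.

### 4.3. Client-Side Correction by Slack Tracking

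Define the *slack* $S=\lambda_{\max}(\bar A)I-\bar A\succeq0$. A client's rounding error is harmless when it is dominated by $S+\varepsilon I$. The protocol tracks a public estimate $G_t$ of $S$ and rounds coarsely wherever the slack is large.

**Algorithm 1.** Set $k=\lceil\sqrt\ell\rceil$, $\theta=2^{-k}$, $\eta=\theta/8$ and $J=\lceil\ell/k\rceil$. The clients send all entries to accuracy $\eta/(2d)$. With $\hat A$ the average of these matrices, set $G_0=\lambda_{\max}(\hat A)I-\hat A$. For $t=0,\dots,J-1$, put $\tau=\theta^{t+1}$ and do the following.

1. Work in a public orthonormal eigenbasis of $G_t$, with eigenvalues $g_j$ and a unit null vector $u$. Form $G^\circ$ from $G_t$ by setting every eigenvalue $g_j\le\tau$ to zero.
2. Client $i$ forms $R_i=(u^\top A_iu)I-A_i-G^\circ$. It obtains a symmetric $\hat R_i$ by rounding entry $(j,h)$ to the nearest multiple of
$$y_{jh}=\frac{\eta}{4d}\sqrt{(g_j+\tau)(g_h+\tau)}.$$
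3. Compute $\hat R=\frac1N\sum_i\hat R_i$ exactly, entry by entry, using Section 4.2.
4. Set $G_{t+1}=G^\circ+\hat R-\lambda_{\min}(G^\circ+\hat R)I$.

After the last stage, client $i$ outputs $C_i=\hat R-\hat R_i$.

## 5. Theoretical Analysis

### 5.1. Exact Communication Exponents

**Assumption 5.1 (Protocol Model).** Let $N,d\ge2$ and $0<\varepsilon\le1$. Clients write bits on a public transcript, which, with the public coins, determines the next speaker. Local computation and randomness are unrestricted, all maps are measurable, and server broadcasts are free. A run *succeeds* if $\sum_ic_i=0$ and $\Delta(c)\le\varepsilon$. The protocol must succeed with probability at least $0.99$ on every input of Section 2.1.

In a *server-side* protocol, the transcript and public coins determine all corrections. In a *client-side* protocol, $c_i$ may also depend on the input and coins of client $i$. Let $B_{\rm srv}(\varepsilon)\ge B_{\rm cli}(\varepsilon)$ be the least worst-case total numbers of bits in the two models.

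**Theorem 5.2 (Server-Side Cost).** *Under Assumption 5.1,*

$$(N-1)\,n\log_2\frac1{22\varepsilon}\ \le\ B_{\rm srv}(\varepsilon)\ \le\ (N-1)\,n\log_2\frac{13}\varepsilon .$$

*The lower bound also holds for client-side protocols whose corrections sum to zero for all inputs and all coins.*

**Theorem 5.3 (Client-Side Cost).** *Under Assumption 5.1, for an absolute constant $C$,*

$$B_{\rm cli}(\varepsilon)\ \ge\ \frac{Nm}2\log_2\frac1{CN^4\varepsilon}. \tag{2}$$

*For fixed $N,d$ and $\varepsilon\to0$, Algorithm 1 uses $\frac{Nm}2\ell+O_{N,d}(\sqrt\ell\log\ell)$ bits and succeeds with probability $1-o(1)$. Hence*

$$\lim_{\varepsilon\to0}\frac{B_{\rm cli}(\varepsilon)}{\log_2(1/\varepsilon)}=\frac N2\Big\lfloor\frac{d^2}4\Big\rfloor .$$

**Remark.** The number $m$ is the largest dimension of a Grassmannian of $\mathbb R^d$. Tilting the top eigenspace by an angle $\sqrt\varepsilon$ changes sharpness by about $\varepsilon$, which explains the factor $\frac12$. By Theorem 5.2, this saving requires a small probability that the corrections fail to cancel.

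### 5.2. Limits on the Decay of Flatness Discrepancy

The exact limit above fixes $N$ and $d$. The next result covers large models at moderate accuracy.

**Theorem 5.4 (Uniform Order).** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ such that, under Assumption 5.1 and for $\varepsilon\le\varepsilon_0$,*

$$c_0Nd^2\ell\ \le\ B_{\rm cli}(\varepsilon)\ \le\ B_{\rm srv}(\varepsilon)\ \le\ C_0Nd^2\ell .$$

**Remark.** Suppose each client uploads at most $sd$ bits per round. Substituting $B=NsdT$ shows that the discrepancy guaranteed after $T$ rounds is at least

$$\frac{H\rho^2}{4}\,\min\big\{\varepsilon_0,\ 2^{-sT/(c_0d)}\big\}.$$

At fixed precision $s$, the worst-case contraction factor per round is thus $1-O(1/d)$. No choice of forgetting factor, memory or local solver changes this, and adding clients gives no speedup.

## 6. Conclusion

On quadratic losses, flatness consistency costs order $d^2$ bits per client for each bit of accuracy. Keeping corrections on the clients improves the asymptotic constant by a factor approaching four, and no protocol does better. The results are worst-case and concern exactly zero-sum corrections. They do not address test accuracy. The exact client-side cost when $N$ grows with $1/\varepsilon$ remains open.

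## A. Notation and Auxiliary Lemmas

Let $\mathcal B$ be the spectral unit ball of symmetric matrices, which has dimension $D=n+1\le3m$. Let $\mathcal S_0$ be the traceless symmetric matrices, and $\mathcal B_0=\mathcal B\cap\mathcal S_0$. We write $|\cdot|$ for the Lebesgue measure of a set and $\bar c$ for the mean of $c$ on $\mathbb S$. The letter $C$ denotes absolute constants.

Each lower bound chooses an input distribution and then fixes all coins so that the success probability is still at least $0.99$. The resulting protocol has at most $2^B$ transcripts. The inputs producing a given transcript form a product set.

**Lemma 1 (Volume Served by One Correction).** *For fixed corrections $c_1,\dots,c_K$ and $\delta>0$, the set*

$$\Big\{(A_i)\in\mathcal S_0^K:\ \sum_i\big(M(A_i,c_i)+\bar c_i\big)\le K\delta\Big\}$$

*has volume at most $(2e\delta)^{Kn}|\mathcal B_0|^K$.*

*Proof.* Let $Z(c)=\int_{\mathcal S_0}e^{-tM(A,c)}dA$ for $t>0$. The function $M$ is jointly convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log Z$ is concave. It is also Lipschitz in the supremum norm and invariant under rotations of $c$. Averaging over rotations gives $Z(c)\le Z(\bar c)=e^{t\bar c}Z(0)$.

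On $\mathcal S_0$, the function $\lambda_{\max}$ is the gauge of the convex body $Q=\{\lambda_{\max}\le1\}$. Hence $Z(0)=n!\,t^{-n}|Q|$. By rotation invariance, $Q$ has barycenter $0$. Every such body in dimension $n$ satisfies $|Q|\le2^n|Q\cap-Q|$ (Milman & Pajor, 2000), and here $Q\cap-Q=\mathcal B_0$.

The volume in question is at most $e^{tK\delta}Z(0)^K$. Take $t=n/\delta$ and use $n!\le n^n$. $\square$

**Lemma 2 (Near-Equality in Fenchel's Inequality).** *Let $\phi:\mathbb R^m\to\mathbb R$ be convex with conjugate $\phi^*$. For $t>0$, put $\Gamma=\{(x,y):\phi^*(x)+\phi(y)-\langle x,y\rangle\le t\}$. Then all measurable $F_1,F_2\ge0$ satisfy*

$$\iint_\Gamma F_1(x)F_2(y)\,dx\,dy\le\Big(\frac{4\pi et}m\Big)^{m/2}\|F_1\|_2\|F_2\|_2 .$$

*Proof.* We first show that

$$\iint e^{\langle x,y\rangle-\phi^*(x)-\phi(y)}F_1(x)F_2(y)\,dx\,dy\le(2\pi)^{m/2}\|F_1\|_2\|F_2\|_2. \tag{3}$$

By monotone convergence, we may assume that $F_1,F_2$ are bounded with bounded supports, and that $\phi^*$ is bounded on $\{F_1>0\}$. Put $\xi_0(x)=\phi^*(x)-\|x\|^2/2$ on that set. Elsewhere, let $\xi_0$ be a constant exceeding $\|y\|^2/2-\phi(y)$ on the support of $F_2$. Define

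$$\xi_s(y)=\inf_x\Big[\xi_0(x)+\frac{\|x-y\|^2}{2s}\Big].$$

This Hopf–Lax function is bounded, and is Lipschitz in $(s,y)$ for $s$ bounded away from zero. It satisfies $\xi_s\le\xi_0$, and $\partial_s\xi=-\frac12\|\nabla\xi\|^2$ almost everywhere. Fenchel's inequality gives $\xi_1(y)\ge\|y\|^2/2-\phi(y)$ on the support of $F_2$.

Let $h_s$ solve the heat equation $\partial_sh=\frac12\nabla\!\cdot\!\nabla h$ with $h_0=F_1e^{-\xi_0}$. Integration by parts gives

$$\frac d{ds}\int h_s^2e^{2\xi_s}=-\int\|\nabla h_s+h_s\nabla\xi_s\|^2e^{2\xi_s}\le0 .$$

Thus $\|h_1e^{\xi_1}\|_2\le\lim_{s\to0}\|h_se^{\xi_0}\|_2=\|F_1\|_2$. The left side of (3) equals

$$(2\pi)^{m/2}\int F_2(y)\,h_1(y)\,e^{\|y\|^2/2-\phi(y)}\,dy,$$

so Cauchy–Schwarz proves (3).

Rescaling $x$ and $y$ shows that multiplying the exponent in (3) by $\lambda>0$ changes the constant to $(2\pi/\lambda)^{m/2}$. On $\Gamma$ this kernel is at least $e^{-\lambda t}$. Take $\lambda=m/(2t)$. $\square$

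## B. Proof of Theorem 5.2

**Step 1: Lower Bound.** Draw $Y_1,\dots,Y_{N-1}$ independently and uniformly from $\frac12\mathcal B_0$. Put $Y_0=Y_N=0$ and $A_i=Y_i-Y_{i-1}$. Then $\bar A=0$, and $(A_i)_{i<N}$ has density at most $(2^n/|\mathcal B_0|)^{N-1}$.

Since $A_N$ is traceless, $M(A_N,c_N)\ge-\bar c_N$. Success therefore implies

$$\sum_{i<N}\big(M(A_i,c_i)+\bar c_i\big)\le N\varepsilon\le2(N-1)\varepsilon .$$

Apply Lemma 1 to each transcript. This gives $0.99\le2^B(8e\varepsilon)^{(N-1)n}$. The stated bound follows because $(N-1)n\ge2$.

Now suppose client-side corrections always sum to zero. Changing $A_i$ within the product set of a transcript leaves every other correction unchanged, and hence leaves $c_i$ unchanged. So the transcript determines the corrections, and the same proof applies.

**Step 2: Upper Bound.** Traceless parts have norm at most $2$, so the net in Section 4.1 needs at most $(9/\varepsilon)^n$ points. For $i<N$, write $A_i-C_i=t_iI+E_i$ with $\|E_i\|\le\varepsilon/2$. Then

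$$A_N-C_N=N\bar A-\sum_{i<N}(t_iI+E_i).$$

Summing top eigenvalues gives $\Delta(c)\le\varepsilon$. Finally, $\lceil n\log_2(9/\varepsilon)\rceil\le n\log_2(13/\varepsilon)$. $\square$

## C. Proof of Theorem 5.3: Lower Bound

**Step 1: A Hidden Top Eigenspace.** Multiply all inputs and corrections by $N+1$. Inputs may now have norm $N+1$, and success means

$$\sum_ic_i=0,\qquad\sum_iM(A_i,c_i)\le\lambda_{\max}\Big(\sum_iA_i\Big)+\delta,\qquad\delta=N(N+1)\varepsilon .$$

Let $r=\lfloor d/2\rfloor$, and let $\mathcal E$ be the spectral unit ball of $\mathbb R^{(d-r)\times r}\cong\mathbb R^m$. A Gaussian matrix with entry variance $1/(16d)$ has expected norm below $\frac12$, so it lies in $\mathcal E$ with probability at least $\frac12$. Bounding its density gives $|\mathcal E|\ge\frac12(3d)^{-m/2}$.

For $E\in\mathcal E$, put

$$S_E=\begin{pmatrix}E^\top E&-E^\top\\-E&I\end{pmatrix}.$$

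This matrix is positive semidefinite and singular, with norm at most $2$. Draw $E$ uniformly from $\mathcal E$ and $A_1,\dots,A_{N-1}$ uniformly from $\mathcal B$, all independently. Set $A_N=-S_E-\sum_{i<N}A_i$. The inputs are legal, and their sum has top eigenvalue $0$.

We will show that for every pair $i\ne j$ and every $\beta\ge0$,

$$\Pr[\text{success, and }i,j\text{ together send at most }\beta\text{ bits}]\le2^{\beta/2}(C\delta)^{m/2}. \tag{4}$$

**Step 2: Reduction to Two Clients.** Name the pair so that $i\ne N$. The vector $(E,(A_l)_{l\ne j})$ is a volume-preserving image of the variables drawn in Step 1. On its support it therefore has density $|\mathcal E|^{-1}|\mathcal B|^{-(N-1)}$.

The outside inputs $(A_l)_{l\ne i,j}$ range over a set of volume at most $4^D|\mathcal B|^{N-2}$. This is immediate if $j=N$. Otherwise, all of them except $A_N$ lie in $\mathcal B$, and their sum $-S_E-A_i-A_j$ lies in $4\mathcal B$.

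Fix the outside inputs. Write $a=A_i\in\mathcal B$ and $b=\sum_{l\ne i}A_l\in3\mathcal B$, so that $b$ is a translate of $A_j$. Each transcript $\Pi$ corresponds to a rectangle $\mathcal U_\Pi\times\mathcal V_\Pi\subseteq\mathcal B\times3\mathcal B$, and these rectangles are disjoint. At most $2^\beta$ transcripts have the pair sending at most $\beta$ bits.

**Step 3: Classes of Compatible Outputs.** Fix $\Pi$. The correction $c=c_i$ and the number $M_a=M(a,c)$ depend only on $a$. The function $c'=-\sum_{l\ne i}c_l$ and the number $M_b=M(b,-c')$ depend only on $b$. A successful run with $a+b=-S_E$ has

$$c=c',\qquad 0\le M_a+M_b\le\delta .$$

Partition the separable space of continuous functions on $\mathbb S$ into countably many Borel cells of diameter at most $\delta$. For each cell and each integer $q$, define a *class* $\mathcal U\times\mathcal V$:

- $\mathcal U$ consists of those $a\in\mathcal U_\Pi$ with $c$ in the cell and $M_a\in[q\delta,(q+1)\delta)$.
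- $\mathcal V$ consists of those $b\in\mathcal V_\Pi$ with $c'$ in the cell and $-M_b\in[(q-1)\delta,(q+1)\delta)$.

Every successful pair lies in some class. Each $a$ belongs to one class and each $b$ to two. For *every* $(a,b)$ in a class and every $x\in\mathbb S$,

$$x^\top(a+b)x\le M_a+M_b+c(x)-c'(x)\le3\delta. \tag{5}$$

**Step 4: The Measure of One Class.** Write matrices in the block form of $S_E$, with $X=a_{21}$ and $Y=b_{21}$. Fix $a_{22}$ and take $b_{22}=-I-a_{22}$. Let $\mathcal U'$ and $\mathcal V'$ be the corresponding slices of the class, which we may assume nonempty.

For $(a,b)\in\mathcal U'\times\mathcal V'$, inequality (5) says $a+b\preceq3\delta I$. Test it on the vectors $(e_h,(X+Y)e_h)$ and sum over $h=1,\dots,r$. Since $\|X+Y\|\le4$, we get

$$\operatorname{tr}a_{11}+\operatorname{tr}b_{11}+\|X+Y\|_F^2\le51r\delta. \tag{6}$$

Define the finite convex function

$$\phi(Y)=\sup_{a\in\mathcal U'}\Big[\langle a_{21},Y\rangle+\tfrac12\big(\operatorname{tr}a_{11}+\|a_{21}\|_F^2\big)\Big].$$

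Its definition and (6) give, respectively,

$$\phi^*(X)\le-\tfrac12\big(\operatorname{tr}a_{11}+\|X\|_F^2\big),\qquad\phi(Y)\le\tfrac12\big(51r\delta-\operatorname{tr}b_{11}-\|Y\|_F^2\big).$$

If $a+b=-S_E$, then $E=X+Y$ and the left side of (6) is zero. Adding the last two bounds shows that $(X,Y)$ lies in the set $\Gamma$ of Lemma 2, with $t=51r\delta/2$.

Put

$$F_1(X)^2=\int\mathbf 1_{\mathcal U'}(a_{11},X)\,da_{11},\qquad F_2(Y)^2=\int\mathbf 1_{\mathcal V'}(b_{11},Y)\,db_{11}.$$

Change variables from $E$ to $Y=E-X$. For fixed $X$ and $Y$ we have $b_{11}=-a_{11}-E^\top E$. Cauchy–Schwarz in $a_{11}$ and Lemma 2 then give

$$\int\mathbf 1_{\mathcal U'}(a)\,\mathbf 1_{\mathcal V'}(-S_E-a)\,da_{11}\,dX\,dE\le\iint_\Gamma F_1F_2\le\Big(\frac{C\delta}d\Big)^{m/2}\sqrt{|\mathcal U'||\mathcal V'|}.$$

**Step 5: Summation.** Integrate over $a_{22}$ and sum over classes, using Cauchy–Schwarz each time. The successful pairs $(a,E)$ with transcript $\Pi$ have measure at most

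$$\Big(\frac{C\delta}d\Big)^{m/2}\sqrt{2|\mathcal U_\Pi||\mathcal V_\Pi|}.$$

The rectangles are disjoint, so over at most $2^\beta$ transcripts,

$$\sum_\Pi\sqrt{|\mathcal U_\Pi||\mathcal V_\Pi|}\le2^{\beta/2}3^{D/2}|\mathcal B| .$$

Integrate over the outside inputs and multiply by the density from Step 2. The powers of $|\mathcal B|$ cancel, and the bound on $|\mathcal E|$ cancels the power of $d$. Since $D\le3m$, this proves (4).

In every run, one of the $N$ cyclically adjacent pairs sends at most $2B/N$ bits. A union bound gives

$$0.99\le N\,2^{B/N}(CN^2\varepsilon)^{m/2}.$$

Since $N/0.99\le(2N^2)^{m/2}$, inequality (2) follows. $\square$

## D. Proof of Theorem 5.3: Upper Bound

Here $O(\cdot)$ may depend on $N$ and $d$, and $\ell$ is large enough that $\theta\le\frac1{16}$. Write $\|v\|_W^2=v^\top Wv$. We use repeatedly that $\pm X\preceq W$ implies $|v^\top Xw|\le\|v\|_W\|w\|_W$. Steps 1–3 assume that all sums are computed correctly.

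**Step 1: The Invariant.** We claim that

$$\pm(S-G_t)\preceq\eta(S+\theta^tI). \tag{7}$$

It holds at $t=0$ because $\|\hat A-\bar A\|\le\eta/2$. Assume it at stage $t$. Since $\eta\theta^t=\tau/8$, it implies

$$\tfrac78(S+\tau I)\preceq G_t+\tau I\preceq\tfrac98(S+\tau I),\qquad u^\top Su\le\tfrac\tau4,\qquad\pm(S-G_t)\preceq2\eta(G_t+\theta^tI). \tag{8}$$

The average of the $R_i$ is $R=S-(u^\top Su)I-G^\circ$. Let $\Xi_i=\hat R_i-R_i$, with average $\Xi$. After multiplication on both sides by $(G_t+\tau I)^{-1/2}$, each entry of $\Xi_i$ has magnitude at most $\eta/(8d)$. Hence

$$\pm\Xi_i\preceq\tfrac\eta2(S+\tau I),\qquad\pm\Xi\preceq\tfrac\eta2(S+\tau I). \tag{9}$$

Now $G_{t+1}=S+\Xi-\lambda_{\min}(S+\Xi)I$. Because $S$ is positive semidefinite and singular, (9) gives $|\lambda_{\min}(S+\Xi)|\le\eta\tau/2$. This proves (7) at stage $t+1$.

**Step 2: Correctness.** The final corrections sum to zero. By (9),

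$$A_i-C_i=(u^\top A_iu+u^\top Su)I-S+\Xi_i-\Xi\preceq(u^\top A_iu+u^\top Su+\eta\tau)I .$$

Average over $i$ and use $u^\top\bar Au+u^\top Su=\lambda_{\max}(\bar A)$. This gives $\Delta(c)\le\eta\theta^J\le\varepsilon$.

**Step 3: Sizes of the Sums.** The integer sum for entry $(j,h)$ has magnitude at most $N(|R_{jh}|/y_{jh}+1)$. In every stage, (8) gives $\pm R\preceq2(G_t+\tau I)$. Thus $|R_{jh}|/y_{jh}=O(\theta^{-1})$.

Call stage $t$ *quiet* if $S$ has no eigenvalue in $(\theta^{t+2},\theta^t)$. All but at most $2d$ stages are quiet. In a quiet stage, let $Z$ be spanned by the eigenvectors of $S$ with eigenvalue at most $\theta^{t+2}$.

By (7), the Rayleigh quotient of $G_t$ is at most $\tau$ on $Z$ and at least $\theta^t/2$ on $Z^\perp$. So $G_t$ has $\dim Z$ *low* eigenvalues, each at most $\tau$. Its remaining *high* eigenvalues are at least $\theta^t/2$. There are three kinds of entries.

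- **High–high.** By (8), $|R_{jh}|=O(\eta\sqrt{g_jg_h})$. The ratio to $y_{jh}$ is $O(1)$.
- **High–low.** For $j$ high, (8) gives $|R_{jh}|=O(\eta\sqrt{g_j\theta^t})$. The ratio is $O(\theta^{-1/2})$. Up to symmetry, there are at most $m$ such entries.
- **Low–low.** The ratio is $O(1)$, as we now show.

Let $V$ be the span of the low eigenvectors. Write $z\in Z$ as $v+w$ with $v\in V$ and $w\perp V$. Then $\frac12\theta^t\|w\|^2\le z^\top G_tz\le\tau\|z\|^2$, so $\|w\|^2\le\|z\|^2/8$. The projection from $Z$ to $V$ is therefore bijective. Each unit $v\in V$ comes from some $z$ with $\|z\|\le2$, and hence with $\|z\|_S\le2\sqrt{\theta\tau}$.

Since $w$ is spanned by high eigenvectors, (8) gives $\|w\|_{G_t+\theta^tI}\le2\|w\|_S$. Also $w^\top G_tv=0$, so

$$|w^\top Sv|\le2\eta\cdot2\|w\|_S\cdot\sqrt{2\theta^t}\le\sqrt{\theta\tau}\,\|w\|_S .$$

From $\|w\|_S^2=w^\top Sz-w^\top Sv$ we obtain $\|w\|_S\le3\sqrt{\theta\tau}$, and then $\|v\|_S\le5\sqrt{\theta\tau}$. Now $u\in V$ and $G^\circ$ vanishes on $V$. The low–low entries of $R$ are therefore $O(\theta\tau)=O(y_{jh})$.

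**Step 4: Bits and Failure Probability.** Until the first error, all integers have $O(\ell)$ bits. A summation tests $O(\ell)$ wrong candidates. Each differs from the true sum by a nonzero integer with $O(\ell)$ prime factors, so the summation errs with probability $O(\ell^{-2})$. There are $O(\sqrt\ell)$ summations, and all are correct with probability $1-o(1)$.

A correct summation with result $z$ costs each client $\log_2(1+|z|)+O(\log\ell)$ bits. By Step 3, a quiet stage costs each client at most $mk/2+O(\log\ell)$ bits. The initialization and each remaining stage cost $O(k)$. The total per client is at most

$$J\big(mk/2+O(\log\ell)\big)+O(k)=\tfrac m2\ell+O(\sqrt\ell\log\ell).$$

Halting any run that exceeds this budget makes the bound worst-case. $\square$

## E. Proof of Theorem 5.4

The upper bound follows from Theorem 5.2. For the lower bound, we supplement (2) with a bound for many clients.

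**Step 1: Independent Clients.** Draw $A_1,\dots,A_N$ independently and uniformly from $\mathcal B_0$. Fix $x\in\mathbb S$. By rotation invariance and concentration on the sphere, $x^\top A_ix$ is centered and subgaussian with variance proxy $C/d$. A union bound over a $\frac14$-net of size $9^d$ gives $\|\bar A\|\le C/\sqrt N$ with probability at least $0.99$.

Let $\Omega$ be the event that this bound holds and the protocol succeeds, so that $\Pr[\Omega]\ge0.98$. Call a transcript *good* if $\Omega$ has conditional probability at least $0.9$. Good transcripts have total probability at least $0.8$.

**Step 2: The Transcript Nearly Determines the Corrections.** Condition on a good transcript. The $c_i$ are independent and sum to zero with probability at least $0.9$. Conditioning on the other terms shows that every partial sum has an atom of mass at least $0.9$. In particular, $c_i$ differs from a fixed function $c_i^*$ with probability $q_i\le0.1$.

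Suppose $\sum_iq_i\ge0.3$, and choose a set $I$ with $\sum_{i\in I}q_i\in[0.3,0.4]$. The partial sum over $I$ equals $\sum_{i\in I}c_i^*$ with probability at least $0.6$, so this value is its large atom. But exactly one term deviates with probability at least $0.3\cdot0.6>0.1$, a contradiction. Thus $c=c^*$ with conditional probability at least $0.7$.

**Step 3: Combining the Bounds.** With probability at least $0.8\cdot0.6$, the transcript is good, $\Omega$ holds and $c=c^*$. On that event,

$$\sum_i\big(M(A_i,c_i^*)+\bar c_i^*\big)\le N\varepsilon',\qquad\varepsilon'=\varepsilon+C/\sqrt N .$$

Lemma 1 gives $0.48\le2^B(2e\varepsilon')^{Nn}$. Therefore

$$B_{\rm cli}(\varepsilon)\ge Nn\log_2\frac1{C(\varepsilon+N^{-1/2})}. \tag{10}$$

If $N\ge\varepsilon^{-1/8}$, then (10) is at least $Nn(\ell/16-C)$. Otherwise, (2) is at least $\frac{Nm}2(\ell/2-C)$. Both $n$ and $m$ are at least $d^2/5$, so the claim follows once $\varepsilon$ is below an absolute constant. $\square$
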